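# The Optimal Tradeoff between Memory, Computation and Accuracy in PCA from Very Sparse Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each sample in $\mathbb R^p$ is reduced to $m$ linear measurements, using $k$ arithmetic operations, and is then discarded. We determine, up to constant factors, the number of samples needed to recover $d$ smooth principal components to accuracy $\varepsilon$ in the spiked covariance model with signal-to-noise ratio $\nu\le1$:
$$n\asymp\frac{p\,d^2}{m\,\nu\,\varepsilon^2\,\min\{m,\ d,\ \nu\, m_{\rm eff}\}},\qquad m_{\rm eff}=m+k\min\Big\{1,\frac{\log p}{d}\Big\}.$$
This holds throughout the very sparse regime $2\le m\le k\le p^{1-\delta}/d^{10}$, with no logarithmic gap and no warm-up term. The lower bound covers every linear sketch of cost $k$, including fast transforms, even when each sketch is chosen using all earlier data. It is attained by signed sums of a few coordinates, drawn from a distribution that is revised a constant number of times. Without such revisions, operations beyond the first $m$ per sample are of no use. The sums are designed by stochastic localization.

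## 1. Introduction

Principal component analysis (PCA) is often needed where full samples cannot be kept. In a fast stream or a sensor array, each sample must be compressed as it arrives, by a device that can do little arithmetic. Three resources then compete: the number of samples, the memory spent on each one, and the computation spent on each one.

Pourkamali-Anaraki and Hughes (2014) proposed compressing every sample with its own very sparse random sign matrix. The number of columns sets the memory, and the number of nonzero entries sets the computation. They bounded the bias and variance of the resulting covariance estimate, and so obtained a tunable tradeoff between these resources and the accuracy of the principal components (PCs).

That analysis concerns one estimator and projections with i.i.d. entries. It leaves open what the best tradeoff is. In particular, it does not say how many samples one more arithmetic operation can save, or whether a sparse matrix is the right way to spend a small budget of operations.

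This paper answers both questions for the smooth PCs that are the main case of their work. A measurement is informative when it adds up coordinates whose signals reinforce one another. Such coordinates can be learned from a vanishing fraction of the data. How strongly they can be made to reinforce is a geometric question about $p$ points in $\mathbb R^d$, and its answer changes at $d=\log p$.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 summarizes the contributions. Section 5 states and discusses the results. All proofs are in the supplementary material after the references.

## 2. Related Work

A first line of work chooses the projections independently of the data. Pourkamali-Anaraki (2016) removed the bias of the sparse-projection estimator, and Pourkamali-Anaraki and Becker (2017) analyzed coordinate sampling after preconditioning. Azizyan et al. (2018) proved that dense random projections reduce the effective sample size for covariance estimation from $n$ to $nm^2/p^2$.

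A second line observes a few coordinates of each sample, chosen at random or actively (Lounici, 2014; Gonen et al., 2016; Kim and Bayati, 2020). There, memory and computation are the same quantity, so neither can be traded for the other.

The closest work concerns adaptive dense measurements. Ongie et al. (2017) measured each sample along the current estimate and along an exploratory direction. For $d=1$ and $m=2$, Saad-Falcon et al. (2026) proved that this attains the minimax rate after a warm-up with an extra factor $\log p$. Their scheme uses order $p$ operations per sample and changes its measurements after every sample. We borrow two ideas from this work: pairing aligned with exploratory measurements, and using Assouad's method with a budget on measurement energy (see also Arias-Castro et al., 2013). None of these papers determines the optimal dependence on the cost of a sketch.

Our other tools come from different areas. The estimator is an instrumental-variables estimator for a factor model (Madansky, 1964). The projections are built with a regularized, discrete form of Eldan's stochastic localization (Eldan, 2013, 2020; Chen and Eldan, 2022). The lower bound counts sign patterns of polynomials (Warren, 1968), as Goldberg and Jerrum (1995) did for arithmetic programs in learning theory. The outcome is a computational–statistical tradeoff in the sense of Chandrasekaran and Jordan (2013), with an unconditional matching lower bound.

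## 3. Problem Formulation and Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**Data.** The samples are
$$x_i=\Lambda w_i+z_i,\qquad w_i\sim\mathcal N(0,I_d),\quad z_i\sim\mathcal N(0,I_p),$$
with all $w_i,z_i$ independent. This is the model of Pourkamali-Anaraki and Hughes, centered and rescaled so that the known noise variance is one. The columns of $\Lambda\in\mathbb R^{p\times d}$ span the PCs. We want the orthogonal projector $P$ onto their span.

Fix $K\ge2$. For $0<\nu\le1$ put $\tau=\nu/d$, and let $\mathcal S$ be the class of matrices with
$$\frac{\tau p}{K}I_d\preceq\Lambda^T\Lambda\preceq K\tau p\,I_d,\qquad \max_j|\Lambda_j|^2\le K\nu, \tag{3.1}$$
where $\Lambda_j$ is row $j$. The signal-to-noise ratio $\|\Lambda\|_F^2/p$ is then within a factor $K$ of $\nu$. The second condition is the basis-free form of *smoothness*. It holds, for a suitable $K$, when the PCs have entries $O(p^{-1/2})$.

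**Sketches.** A sketch with memory $m$ and cost $k$ starts from the coordinates of $x$ and performs at most $k$ steps. Each step forms a real linear combination of two available quantities. The sketch outputs at most $m$ of the available quantities, which we write as $R^Tx$. We assume $m\le\min\{k,p\}$.

A matrix $R$ with $k$ nonzero entries has cost at most $k$. Thus $k$ corresponds to $\gamma p$, where $\gamma$ is the compression factor of Pourkamali-Anaraki and Hughes. Sketches that reuse partial sums, such as fast transforms, are also allowed. The cost counts operations on the raw sample only. It does not count designing the sketch or processing its output.

**Schemes.** An $(m,k)$-*scheme* applies such a sketch $R_i$ to each $x_i$ and finally outputs an estimate $\widehat P$. It may choose $R_i$ at random, using the outputs from all earlier samples. It is *oblivious* if the $R_i$ are independent of the data. It has $q$ *rounds* if the samples form $q$ batches and each sketch depends on the data only through earlier batches.

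A scheme has *accuracy* $\varepsilon$ if, for every $\Lambda\in\mathcal S$,
$$\mathbb P\big(\|\widehat P-P\|_F^2\le\varepsilon^2d\big)\ge2/3.$$
Let $n^*(m,k,\varepsilon)$ be the least number of samples for which an $(m,k)$-scheme has accuracy $\varepsilon$. Define
$$m_{\rm eff}=m+k\min\Big\{1,\frac{\log p}d\Big\},\qquad \mathcal I=\min\{m,\,d,\,\nu\,m_{\rm eff}\},\qquad n_0=\frac{pd^2}{m\nu\,\mathcal I}=\frac{pd}{m\tau\,\mathcal I}. \tag{3.2}$$

We fix $\delta\in(0,1)$. The constants $c,C,\varepsilon_0$ are positive and depend only on $K$ and $\delta$. Throughout, $p$ exceeds a constant of the same kind.

## 4. Our Contributions

We show that $n^*\asymp n_0/\varepsilon^2$. The quantity $\mathcal I$ is, in the worst case, the total variance of the latent vector $w_i$ that one sketch can explain. It cannot exceed $m$ or $d$, and the third term in (3.2) is the limit imposed by computation.

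- **A limit on all cheap sketches.** There are smooth PCs from which no sketch of cost $k$ collects more than order $\nu\,m_{\rm eff}$ signal energy, even if the sketch is designed with full knowledge of the PCs.
- **Very sparse projections that reach the limit.** For every set of smooth PCs, we construct signed sums that collect this much energy and spread it evenly over all $d$ components.
- **Learning the projections at negligible cost.** A constant number of rounds on growing subsets of the coordinates finds these sums from $o(n_0)$ samples.

## 5. Main Results

**Theorem 1.** *Suppose that $2\le m\le k$, $\ kd^{10}\le p^{1-\delta}$, $\ 0<\nu\le1$ and $0<\varepsilon\le\varepsilon_0$. Then*
$$c\,\frac{n_0}{\varepsilon^2}\ \le\ n^*(m,k,\varepsilon)\ \le\ C\,\frac{n_0}{\varepsilon^2}.$$

The two inequalities are Theorems 2 and 4 below.

### 5.1. Lower Bound for All Sketches

**Theorem 2.** *Suppose that $d\le p^{1/10}$ and $\varepsilon\le\varepsilon_0$. For every $k$, an $(m,k)$-scheme with accuracy $\varepsilon$ uses at least $c\,n_0/\varepsilon^2$ samples. An oblivious scheme, whatever its cost, uses at least*
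$$\frac{c\,pd^2}{m\nu\,\varepsilon^2\min\{d,\ \nu m\}} \tag{5.1}$$
*samples.*

Computation enters through the following bound. Here $\Pi_R$ is the projector onto the column span of $R$.

**Lemma 3.** *Let $\Xi\in\mathbb R^{p\times d}$, $d\le p$, have independent mean-zero entries in $[-1,1]$. Then*
$$\mathbb E\sup_R\|\Pi_R\Xi\|_F^2\le C\,d\,m_{\rm eff},$$
*where the supremum is over all sketches with memory $m$ and cost $k$.*

The columns of $R$ may be nearly dependent, so a net on its coefficients does not give a net on $\Pi_R$. The proof counts the projectors directly.

### 5.2. Very Sparse Projections That Attain the Bound

**Theorem 4.** *Under the assumptions of Theorem 1, there is an $(m,k)$-scheme with accuracy $\varepsilon$ that uses at most $Cn_0/\varepsilon^2$ samples and at most $20/\delta+3$ rounds. Its measurements are signed sums of coordinates, with at most $k$ terms in total per sample. Design and estimation take time polynomial in $p$ and $n$.*

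We need random groups of rows of $\Lambda$ with three properties. The rows in a group must point partly the same way. These common directions must be isotropic on average. No group may be so aligned that its own direction masks the others. The next lemma supplies such groups for any well-conditioned set of bounded rows.

Let $\Omega=\{1,\dots,N\}\times\{\pm1\}$, with uniform measure $\pi_0$. A function $f$ on $\Omega$ is *odd* if $f(j,-\sigma)=-f(j,\sigma)$. We write $\pi f$ for the mean of $f$ under $\pi$.

**Lemma 5.** *Let $K_1\ge1$, and let $\hat a_1,\dots,\hat a_N\in\mathbb R^d$ satisfy $|\hat a_j|^2\le K_1d$ and $\frac1N\sum_j\hat a_j\hat a_j^T\succeq0.9\,I$. Put $\hat a(j,\sigma)=\sigma\hat a_j$. For an integer $1\le L\le d$, put $\kappa=L/(16K_1d)$. One can generate in polynomial time a random probability measure $\pi$ on $\Omega$ with $\mathbb E\pi=\pi_0$ such that:*

*(a) $\mathbb E\,\pi(\omega)^3\le e^{3L}\pi_0(\omega)^3$ for all $\omega\in\Omega$;*

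*(b) $\mathbb E(\pi f)^2\le\kappa\,\pi_0(f^2)$ for every odd real function $f$;*

*(c) $\mathbb E|\pi F|^4\le L^2$ for every odd $F:\Omega\to\mathbb R^d$ with $|F|^2\le K_1d$;*

*(d) $\mathbb E(\pi\hat a)(\pi\hat a)^T\succeq\frac\kappa2 I$.*

Put $A=\Lambda/\sqrt\tau$. For a set $S$ of coordinates, let $A_S$ consist of the rows in $S$, and let $P_S$ be the projector onto its column span. Call $S$ *balanced* if the eigenvalues of $A_S^TA_S/|S|$ lie in $[1/(2K),2K]$.

One round turns an estimate $\widehat P_S$ on a set of size $N$ into an estimate on a set $S'$ of size $N'\ge m$. It has integer parameters $b\ge1$ and $L$. Put $m_1=\lfloor m/2\rfloor$ and $K_1=2K^2$.

1. Multiply an orthonormal basis of the range of $\widehat P_S$ by $\sqrt N$. Shrink each row longer than $\sqrt{K_1d}$ to that length. Call the result $\widehat A$, with rows $\hat a_j$.

2. For each sample, draw independent *anchors* $r_1,\dots,r_{m_1}$. To draw one, generate $\pi$ by Lemma 5, take $b$ independent pairs $(j_t,\sigma_t)$ from $\pi$, and set $r=\sum_{t=1}^b\sigma_te_{j_t}$. Independently, draw a uniform $m_1$-subset $J$ of $S'$. Record the values $r_l^Tx$ and the coordinates $x_j$, $j\in J$.

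3. Put $W=\sum_l r_l(\widehat A^Tr_l)^T\in\mathbb R^{p\times d}$. The vector $W^Tx$ is determined by the recorded values. Let $X\in\mathbb R^{S'\times d}$ have rows
$$X_j=\frac{N'}{m_1}\,\mathbf 1\{j\in J\}\,\big(x_j\,x^TW-W_j\big).$$

4. Average $X$ over the samples to get $\widehat B$. Output a rank-$d$ projector $\widehat P_{S'}$ whose range contains the columns of $\widehat B$.

Each sketch has at most $m$ outputs and at most $m_1(b+1)\le mb$ terms.

**Proposition 6.** *Let $S$ and $S'$ be balanced, and let $\widehat P_S$ be a fixed rank-$d$ projector with $\|\widehat P_S-P_S\|_F\le1/100$. If $1\le L\le d$ and $N\ge mb\,e^{3L}$, then a round with $n$ samples satisfies*
$$\mathbb E\|\widehat P_{S'}-P_{S'}\|_F^2\le\frac{CN'd^2}{n\,m\,\tau}\left(\frac1m+\frac1d+\frac1{\nu m\,(1+bL/d)}\right). \tag{5.2}$$

The error of $\widehat P_S$ causes no bias, so a rough estimate suffices for any target accuracy. The number of samples a round needs is proportional to $N'$. This is why the rounds on small sets are cheap.

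### 5.3. Memory, Computation and PC Accuracy Tradeoffs

We now read off the consequences within the range of Theorem 1.

**(1) Few PCs.** If $d\le\log p$ and $\nu k\le\min\{m,d\}$, then
$$n^*\cdot m\cdot k\cdot\varepsilon^2\asymp pd^2/\nu^2.$$
Samples, memory and computation trade one for one. Raising $k$ lowers the total storage $n^*m$ and leaves the total acquisition work $n^*k$ unchanged.

**(2) Many PCs.** If $d>\log p$, then $d/\log p$ operations contribute as much to $m_{\rm eff}$ as one stored number. Computation starts to help only when $k$ exceeds $md/\log p$.

**(3) Saturation.** Once
$$k\ge\frac{\min\{m,d\}}{\nu}\max\Big\{1,\frac d{\log p}\Big\},$$
the very sparse scheme is optimal among all linear sketches of any cost. For $d=1$ and $m=2$ it needs order $p/(\nu\varepsilon^2)$ samples. This is the rate of Saad-Falcon et al. (2026), obtained here with order $1/\nu$ additions per sample, a constant number of rounds and no logarithmic warm-up.

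**(4) Feedback.** The bound (5.1) has the same order as $n^*(m,m,\varepsilon)$. Hence no oblivious scheme, however dense, beats the cheapest schemes with feedback by more than a constant. For one spike of constant strength ($d=1$, $\nu=1/p$), oblivious schemes need at least order $p^3/(m^2\varepsilon^2)$ samples, while the optimum is $p^3/(mk\varepsilon^2)$.

## 6. Conclusions

We have determined the tradeoff between samples, memory, computation and accuracy for smooth PCs in the very sparse regime. Signed sums of a few coordinates are an optimal use of a small arithmetic budget, provided the coordinates are grouped according to what the data reveal.

The theorem assumes smooth PCs, white noise of known level, a bounded signal-to-noise ratio and $m\ge2$. We have not determined the tradeoff outside these conditions. We have also not optimized the exponent of $d$ in the range of validity, or the time needed to design the projections.

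## Supplementary Material

We use three published results.

**(F1)** If $M\ge v$, then $M$ real polynomials of degree at most $D$ in $v$ variables take at most $(8eDM/v)^v$ sign patterns in $\{-,0,+\}^M$ (Warren, 1968; Alon, 1995).

**(F2)** The sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors satisfies
$$\mathbb E\|\widehat\Sigma-\Sigma\|^2\le C\Big(\frac{\|\Sigma\|\operatorname{tr}\Sigma}n+\frac{(\operatorname{tr}\Sigma)^2}{n^2}\Big)$$
(Koltchinskii and Lounici, 2017).

**(F3)** The projectors onto the top $d$ eigenvectors of symmetric matrices $\Sigma$ and $\widehat\Sigma$ are at Frobenius distance at most $\sqrt{8d}\,\|\widehat\Sigma-\Sigma\|/(\lambda_d(\Sigma)-\lambda_{d+1}(\Sigma))$ (Yu et al., 2015).

### A. Proof of Lemma 3

A sketch depends on at most $2k+m\le3k$ coordinates, so $\|\Pi_R\Xi\|_F^2\le3kd$. It therefore suffices to prove the bound $C(md+k\log p)$.

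Every sketch can be computed in $pm$ steps, so we may assume $k\le p^2$. Dropping redundant outputs does not change $\Pi_R$, so we may assume that $R$ has full column rank. The number of ways to choose the operands of the $k$ steps and the outputs is at most $m(p+k)^{2k+m}\le p^{Ck}$. Fix one choice.

The entries of $R$ are polynomials of degree at most $k$ in the $2k$ coefficients. Let $\Delta=\det(R^TR)>0$. Then $\Delta$ and the entries of $\Delta\,\Pi_R=R\operatorname{adj}(R^TR)R^T$ are polynomials of degree at most $2mk$. Consider the $p^2(2p^2+1)$ polynomials
$$\Delta\,(\Pi_R)_{ij}-t\Delta,\qquad 1\le i,j\le p,\quad t\in p^{-2}\mathbb Z\cap[-1,1].$$
By (F1) they take at most $p^{Ck}$ sign patterns. Two projectors with the same pattern differ by at most $p^{-2}$ in each entry, and hence by at most $1/p$ in operator norm.

Choosing one projector for each choice and each pattern gives a set $\mathcal P$ of size at most $p^{Ck}$. Since $\|\Xi\|_F\le p$,
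$$\sup_R\|\Pi_R\Xi\|_F\le\max_{\Pi\in\mathcal P}\|\Pi\Xi\|_F+1.$$
Let $Z$ be a standard Gaussian $p\times d$ matrix. For fixed $\Pi$ of rank at most $m$, Hoeffding's lemma gives
$$\mathbb Ee^{\|\Pi\Xi\|_F^2/4}=\mathbb Ee^{\langle\Pi Z,\Xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi Z\|_F^2/4}\le2^{md/2}.$$
By Jensen's inequality, $\mathbb E\max_{\Pi\in\mathcal P}\|\Pi\Xi\|_F^2\le4\log|\mathcal P|+2md$. ∎

### B. Proof of Theorem 2

**The prior.** Let $p'=\lfloor p/2\rfloor$. Let $A_0$ be a $p\times d$ matrix of independent uniform signs. Let $\Theta$ have zeros in its first $p-p'$ rows, which we call the top rows, and independent uniform signs elsewhere. Put
$$\Lambda_\Theta=\sqrt\tau\,(A_0+\eta\Theta),\qquad\eta=C_1\varepsilon.$$
The constant $C_1$ is chosen below, and $\varepsilon_0=1/(10C_1)$, so that $\eta\le1/10$.

A $q\times d$ random sign matrix $Z$ has $\mathbb E\|Z^TZ-qI\|_F^2\le qd^2$. Since $d^2=o(p)$, the following hold with probability $1-o(1)$:

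- the singular values of $A_0$ lie in $[0.9\sqrt p,\,1.1\sqrt p]$;
- the top rows of $A_0$ have least singular value at least $\sqrt p/2$;
- $\|\Theta\|\le\sqrt p$.

On this event $\Lambda_\Theta\in\mathcal S$.

**An accurate scheme recovers most signs.** Fix such an $A_0$, and let $\Theta,\Theta'$ both have norm at most $\sqrt p$. Write
$$E=(I-P_{\Theta'})\Lambda_\Theta=\Lambda_\Theta-\Lambda_{\Theta'}T$$
with $T\in\mathbb R^{d\times d}$. The top rows of this identity give $\|I-T\|_F\le2\|E\|_F/\sqrt{\tau p}$. Also $E=(P_\Theta-P_{\Theta'})\Lambda_\Theta$. Therefore
$$\|\Lambda_\Theta-\Lambda_{\Theta'}\|_F\le\|E\|_F+\|\Lambda_{\Theta'}\|\,\|I-T\|_F\le4\|E\|_F\le5\sqrt{\tau p}\,\|P_\Theta-P_{\Theta'}\|_F.$$
So $\Theta$ and $\Theta'$ differ in at most $7p\,\|P_\Theta-P_{\Theta'}\|_F^2/\eta^2$ entries.

Given $A_0$ and $\widehat P$, let $\widehat\Theta$ minimize $\|P_{\Theta'}-\widehat P\|_F$ over sign patterns with $\|\Theta'\|\le\sqrt p$. When the event above holds and the scheme succeeds, $\|P_{\widehat\Theta}-P_\Theta\|_F^2\le4\varepsilon^2d$. For large $C_1$, at most $p'd/100$ signs are then wrong. The expected fraction of wrong signs is thus at most $1/3+1/100+o(1)<0.35$.

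For an entry $(j,l)$ below the top rows, let $D_{jl}$ be the Kullback–Leibler divergence from the law of the whole experiment under $\Theta$ to its law when $\Theta_{jl}$ is flipped. Let $\overline D$ be the average of $D_{jl}$ over entries and over the prior. Given $A_0$ and all other signs, guessing $\Theta_{jl}$ is a test between two equally likely hypotheses. By the inequalities of Pinsker and Jensen, the expected fraction of wrong signs is at least $\frac12\big(1-(\overline D/2)^{1/2}\big)$. Hence
$$\overline D\ge0.18. \tag{B.1}$$

**The information in one sample.** Condition on the past and on the sketch $R$. Let $U$ be an orthonormal basis of its column span, with rows $u_j$. Then $|u_j|\le1$ and $\sum_j|u_j|^2\le m$. The output is equivalent to
$$U^Tx\sim\mathcal N(0,\Sigma),\qquad\Sigma=I+GG^T,\quad G=U^T\Lambda_\Theta.$$
Let $g_l$ be column $l$ of $G$. Flipping $\Theta_{jl}$ replaces $g_l$ by $g_l+tu_j$, where $|t|=2\eta\sqrt\tau\le1/5$. The new covariance is $\Sigma^{1/2}(I+Y)\Sigma^{1/2}$, with
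$$\|Y\|_F\le2|t|\,|u_j|\,|\Sigma^{-1/2}g_l|+t^2|u_j|^2\le\tfrac12.$$
Here we used $\Sigma\succeq I$ and $\Sigma\succeq g_lg_l^T$. The divergence is $\frac12\sum_y\big(\frac1{1+y}-1+\log(1+y)\big)$, summed over the eigenvalues $y$ of $Y$. This is at most $\|Y\|_F^2$.

Summing over $j$ and $l$ gives at most
$$8t^2m\operatorname{tr}(G^T\Sigma^{-1}G)+2t^4md\le C\eta^2\tau m\Big(\min\{m,\,d,\,\|\Pi_R\Lambda_\Theta\|_F^2\}+\nu\Big). \tag{B.2}$$

Apply Lemma 3 to $\Xi=\Lambda_\Theta/(2\sqrt\tau)$. However $R$ depends on the past, $\mathbb E\|\Pi_R\Lambda_\Theta\|_F^2\le C\nu\,m_{\rm eff}$. Also $\nu\le\mathcal I$. The chain rule for divergence now gives
$$\overline D\le\frac{C\,n\,\eta^2\tau m\,\mathcal I}{p'd}.$$
With (B.1), this yields $n\ge c\,n_0/\varepsilon^2$.

For an oblivious scheme, $R$ is independent of $\Lambda_\Theta$, so $\mathbb E\|\Pi_R\Lambda_\Theta\|_F^2\le2\nu m$. Using this in (B.2) gives (5.1). ∎

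### C. Proof of Lemma 5

Put $\alpha=(16K_1d)^{-1/2}$ and $T=dL$, so that $T\alpha^2/d=\kappa\le1/16$. Given $\pi_t$, let $\mu_t$ and $\Gamma_t$ be the mean and covariance of $\hat a$ under $\pi_t$. Define
$$\zeta_t(\omega)=\alpha\big(\Gamma_t+\tfrac14I\big)^{-1/2}\big(\hat a(\omega)-\mu_t\big),\qquad\pi_{t+1}(\omega)=\pi_t(\omega)\big(1+\langle\xi_t,\zeta_t(\omega)\rangle\big),$$
where the $\xi_t$ are independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$.

We have $|\zeta_t|\le\alpha\cdot2\cdot2\sqrt{K_1d}=1$ and $\pi_t\zeta_t=0$. So $(\pi_t)$ is a martingale of probability measures. Set $\pi=\pi_T$. Below, $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ refer to $\pi_t$. Note that $\operatorname{Cov}_t(\zeta_t)\preceq\alpha^2I$.

**(a)** By the symmetry of $\xi_t$, the conditional mean of $(1+\langle\xi_t,\zeta_t(\omega)\rangle)^3$ is $1+3|\zeta_t(\omega)|^2/d\le e^{3/d}$. Multiply over the $T$ steps.

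**(b)** The increment of $\pi_tf$ is $\langle\xi_t,\operatorname{Cov}_t(\zeta_t,f)\rangle$. By Cauchy–Schwarz,
$$|\operatorname{Cov}_t(\zeta_t,f)|^2\le\alpha^2\operatorname{Var}_tf. \tag{C.1}$$
Since $\mathbb E\operatorname{Var}_tf\le\pi_0(f^2)$, each increment has variance at most $\alpha^2\pi_0(f^2)/d$. Also $\pi_0f=0$. Summing proves (b), for $\pi$ and for every $\pi_t$ with $t\le T$.

**(c)** Let $V_t=\pi_tF$ and $\Delta_t=V_{t+1}-V_t$. Apply (C.1) to each coordinate of $F$. This gives $|\Delta_t|^2\le\alpha^2K_1d=1/16$, and the conditional mean of $|\Delta_t|^2$ is at most $1/(16d)$. Hence $\mathbb E|V_t|^2\le L/16$.

The conditional law of $\Delta_t$ is symmetric, so
$$\mathbb E|V_{t+1}|^4\le\mathbb E\big[|V_t|^4+6|V_t|^2|\Delta_t|^2+|\Delta_t|^4\big]\le\mathbb E|V_t|^4+\frac{6L+1}{256\,d}.$$
Summing over $t<dL$ proves (c).

**(d)** The increment of $\mu_t$ is $\alpha\Gamma_t(\Gamma_t+\frac14I)^{-1/2}\xi_t$. Its conditional covariance is
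$$\frac{\alpha^2}d\,\Gamma_t^2\big(\Gamma_t+\tfrac14I\big)^{-1}\succeq\frac{\alpha^2}d\big(\Gamma_t-\tfrac14I\big).$$
By (b), $\mathbb E\mu_t\mu_t^T\preceq\kappa\Gamma_0$. Therefore
$$\mathbb E\Gamma_t=\Gamma_0-\mathbb E\mu_t\mu_t^T\succeq(1-\kappa)\Gamma_0\succeq\tfrac34I.$$
Summing the covariances of the increments gives $\mathbb E\mu_T\mu_T^T\succeq\frac\kappa2I$. ∎

### D. Proof of Proposition 6

**The estimated rows.** Any orthonormal basis of the range of $\widehat P_S$ lies within Frobenius distance $\|\widehat P_S-P_S\|_F$ of some orthonormal basis of the range of $P_S$. This follows by applying $1-\cos\theta\le\sin^2\theta$ to the principal angles. Let $\overline A$ be $\sqrt N$ times the latter basis.

Then $\overline A=A_SM$, and because $S$ is balanced, the singular values of $M$ lie in $[(2K)^{-1/2},(2K)^{1/2}]$. So the rows of $\overline A$ have squared norm at most $K_1d$. Shrinking rows in step 1 therefore does not increase the error, and
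$$\|\widehat A-\overline A\|_F\le\sqrt N/100. \tag{D.1}$$
The eigenvalues of $\widehat A^T\widehat A/N$ lie in $[0.98,1.03]$, so Lemma 5 applies.

**One anchor.** Let $r$ be an anchor, built from $\omega_1,\dots,\omega_b\in\Omega$. Put
$$\hat h=\widehat A^Tr,\qquad h=\overline A^Tr,\qquad\beta=b+b(b-1)\kappa.$$
Note that $\frac12(b+b^2\kappa)\le\beta\le b^2$. For odd $f$, Lemma 5(b) gives
$$\mathbb E\Big(\sum_tf(\omega_t)\Big)^2=b\,\pi_0(f^2)+b(b-1)\,\mathbb E(\pi f)^2\le\beta\,\pi_0(f^2). \tag{D.2}$$
Taking $f(j,\sigma)=\sigma u_j$ shows that $\mathbb E\,rr^T\preceq(\beta/N)I$. With (D.1), it follows that
$$\mathbb E\,\hat h\hat h^T\preceq1.03\,\beta I,\qquad\mathbb E(h-\hat h)(h-\hat h)^T\preceq10^{-4}\beta I.$$
The identity in (D.2) and Lemma 5(d) give $\mathbb E\,\hat h\hat h^T\succeq\frac\beta2I$. Put $H=\mathbb E\,h\hat h^T$. By Cauchy–Schwarz,
$$\sigma_{\min}(H)\ge\beta/3,\qquad\|H\|\le2\beta,\qquad\|\mathbb E\,r\hat h^T\|_F^2\le2d\beta^2/N. \tag{D.3}$$

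We also need fourth moments. Let $F$ be as in Lemma 5(c). Given $\pi$, the vectors $F(\omega_t)-\pi F$ are independent, centered and of norm at most $2\sqrt{K_1d}$. Hence
$$\mathbb E\Big|\sum_tF(\omega_t)\Big|^4\le C(b^4L^2+b^2d^2)\le C(\beta d)^2.$$
This applies to both $h$ and $\hat h$.

Let $n_j$ be the number of times coordinate $j$ is drawn, and let $q_j=\pi(j,1)+\pi(j,-1)$. Then $|r|^4\le(\sum_jn_j^2)^2\le b\sum_jn_j^3$. Given $\pi$, the count $n_j$ is binomial, with third moment at most $3(bq_j+b^3q_j^3)$. Lemma 5(a) gives $\mathbb Eq_j^3\le e^{3L}/N^3$. Since $N\ge be^{3L}$, we conclude that
$$\mathbb E|r|^4\le Cb^2,\qquad\mathbb E|h|^4+\mathbb E|\hat h|^4\le C(\beta d)^2. \tag{D.4}$$

**The mean of the estimator.** Let $\Sigma=I+\Lambda\Lambda^T$. Given $W$, the matrix $xx^TW-W$ has mean $\Lambda\Lambda^TW$. Also $\Lambda^Tr=\sqrt\tau M^{-T}h$. Hence
$$B:=\mathbb EX=m_1\tau\,A_{S'}M^{-T}H.$$
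This matrix has the same column span as $A_{S'}$. By (D.3) and the balance of $S'$,
$$\sigma_{\min}(B)^2\ge c\,m_1^2\tau^2\beta^2N'. \tag{D.5}$$

**The variance of the estimator.** Given $W$, the variables $x_j$ and $W^Tx$ are jointly Gaussian, and $\operatorname{Var}x_j\le1+K$. Therefore
$$\mathbb E\big[x_j^2\,|W^Tx|^2\,\big|\,W\big]\le3(1+K)\operatorname{tr}(W^T\Sigma W).$$
Also $|W_j|^2\le\operatorname{tr}(W^T\Sigma W)$. Each $j\in S'$ lies in $J$ with probability $m_1/N'$, so
$$\mathbb E\|X\|_F^2\le\frac{CN'^2}{m_1}\Big(\mathbb E\|W\|_F^2+\mathbb E\|\Lambda^TW\|_F^2\Big). \tag{D.6}$$

The matrix $W$ is a sum of $m_1$ independent copies of $r\hat h^T$. By (D.3), (D.4) and Cauchy–Schwarz,
$$\mathbb E\|W\|_F^2\le Cm_1b\beta d+2m_1^2d\beta^2/N\le Cm_1b\beta d,$$
where we used $m_1\beta\le m_1b^2\le bN$. In the same way,
$$\mathbb E\|\Lambda^TW\|_F^2\le C\tau\big(m_1\beta^2d^2+m_1^2\beta^2d\big).$$

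**The subspace error.** Since $(I-\widehat P_{S'})\widehat B=0$,
$$\|\widehat P_{S'}-P_{S'}\|_F^2=2\|(I-\widehat P_{S'})P_{S'}\|_F^2\le\frac{2\|\widehat B-B\|_F^2}{\sigma_{\min}(B)^2}.$$
We have $\mathbb E\|\widehat B-B\|_F^2\le\mathbb E\|X\|_F^2/n$. Combining this with (D.5), (D.6) and the two moment bounds gives
$$\mathbb E\|\widehat P_{S'}-P_{S'}\|_F^2\le\frac{CN'd^2}{n\,m_1\tau}\Big(\frac b{\nu m_1\beta}+\frac1{m_1}+\frac1d\Big).$$
Finally, $m_1\ge m/3$ and $\beta/b\ge c(1+bL/d)$. ∎

### E. Proof of Theorem 4

**Parameters.** Put
$$\rho=\lceil dp^{\delta/20}\rceil,\qquad L=\min\{d,\lfloor\log\rho\rfloor\},\qquad b=\lfloor k/m\rfloor.$$
Then $e^{3L}\le\rho^3$, and
$$k\rho^{10}\le Cp^{1-\delta/2},\qquad m(1+bL/d)\ge c\,m_{\rm eff}. \tag{E.1}$$
Let $\ell\ge0$ be the least integer with $\rho^\ell\ge b$. Thus $\ell\le20/\delta+1$.

For $0\le i\le\ell$, draw a uniform random set $S_i$ of $N_i=m\rho^{i+3}$ coordinates. This is possible because $N_\ell\le k\rho^4\le p$. By (3.1),
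$$\mathbb E\big\|A_{S_i}^TA_{S_i}/N_i-A^TA/p\big\|_F^2\le K^2d^2/N_i\le K^2/\rho.$$
So all the $S_i$ are balanced with probability $1-o(1)$. We condition on such sets. The set of all coordinates is balanced by (3.1).

Every round except the last uses $n_1=\lceil p^{-\delta/4}n_0\rceil$ samples.

**The initial round.** Since $\mathcal I\le\min\{d,2\nu k\}$ and $m\le k$, (E.1) gives
$$n_0\ge\frac{cp}k\Big(\frac1{\tau^2m}+\frac1\tau\Big)\ge c\,p^{\delta/2}\rho^{10}\Big(\frac1{\tau^2m}+\frac1\tau\Big).$$
Split $S_0$ into $g\le4\rho^3$ groups of size at most $m_1$. For each pair of groups, read their coordinates on
$$n'=\lfloor n_1/g^2\rfloor\ge c\,p^{\delta/4}\rho^4\Big(\frac1{\tau^2m}+\frac1\tau\Big)$$
samples. Assemble the sample covariances block by block into a symmetric estimate $\widehat\Sigma_0$ of $\Sigma_0=I+\tau A_{S_0}^{\vphantom T}A_{S_0}^T$.

The covariance of each pair has trace at most $Cm$ and norm at most $1+2K\tau N_0$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. So (F2) gives
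$$\mathbb E\|\widehat\Sigma_0-\Sigma_0\|^2\le Cg^2\Big(\frac{(1+\tau N_0)m}{n'}+\frac{m^2}{n'^2}\Big).$$
The eigengap of $\Sigma_0$ is at least $\tau N_0/(2K)$, and $g/N_0\le4/m$. By (F3), the projector $\widehat P_{S_0}$ onto the top $d$ eigenvectors of $\widehat\Sigma_0$ satisfies
$$\mathbb E\|\widehat P_{S_0}-P_{S_0}\|_F^2\le Cd\Big(\frac1{\tau^2mn'}+\frac{\rho^3}{\tau n'}+\frac1{\tau^2n'^2}\Big)\le Cp^{-\delta/4},$$
where we used $d\le\rho$.

**The intermediate rounds.** For $i=0,\dots,\ell-1$, run one round from $S_i$ to $S_{i+1}$ with $b_i=\rho^i<b$ terms per anchor. The size condition of Proposition 6 holds because $N_i=mb_i\rho^3$. By (E.1), the bracket in (5.2) is at most $Cb/(b_i\mathcal I)$. Given that the previous error is at most $1/100$, the new squared error has mean at most
$$\frac{CN_{i+1}d^2\,b}{n_1m\tau\,b_i\,\mathcal I}\le Cp^{\delta/4}\,\frac{mb\,\rho^4d}{p}\le Cp^{\delta/4}\,\frac{k\rho^5}p\le Cp^{-\delta/4}.$$
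By Markov's inequality and a union bound over the rounds, $\|\widehat P_{S_\ell}-P_{S_\ell}\|_F\le1/100$ with probability $1-o(1)$.

**The final round.** Run one round from $S_\ell$ to the set of all $p$ coordinates, with $b$ terms per anchor and $n$ samples. We have $N_\ell\ge mb\rho^3$. Given success so far, Proposition 6 and (E.1) yield
$$\mathbb E\|\widehat P-P\|_F^2\le\frac{Cpd^2}{n\,m\tau\,\mathcal I}=\frac{Cd\,n_0}n.$$
Take $n=\lceil10Cn_0/\varepsilon^2\rceil$. By Markov's inequality, the whole scheme succeeds with probability at least $0.9-o(1)\ge2/3$.

The scheme has $\ell+2$ rounds and uses $(\ell+1)n_1+n\le C'n_0/\varepsilon^2$ samples. Every sketch has at most $m$ outputs and at most $mb\le k$ signed terms. This proves Theorem 4, and with Theorem 2 it proves Theorem 1. ∎
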